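\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\title{Lossless data-driven tests for suboptimal LQR and $\mathcal{H}_2$ control at high signal-to-noise ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

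\begin{abstract}
We study suboptimal LQR and $\mathcal{H}_2$ control, with positive definite weights, from data that contain energy-bounded noise and need not be persistently exciting. For exact data, the gains that are suboptimal for all systems explaining the data are known. For noisy data, existing characterizations add the requirement of a common Lyapunov function. We drop this requirement. We give linear matrix inequalities, indexed by a horizon, that certify suboptimality at any noise level. We prove that they are also necessary once the signal-to-noise ratio exceeds an explicit bound that does not involve the dimensions. This bound presupposes a Slater condition and a rank condition on the least squares estimate: a nonsingular state matrix if the disturbance matrix is known, and a disturbance matrix of full row rank if it is not. An example shows that, even in this regime, a common Lyapunov function can overestimate the cost of the noise by a factor of order $\sqrt n$, where $n$ is the state dimension.
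\end{abstract}

\section{Introduction}

A finite experiment rarely singles out one model of a plant. A controller designed from the experiment therefore comes with a guarantee only if it works for every model that explains the data. Data that admit such a controller are called \emph{informative} \cite{vW20}. Informativity complements the design formulas for persistently exciting data in \cite{DPT20}, and it is often weaker than identifiability.

For exact data, van Waarde and Mesbahi \cite{vWM} characterized informativity for the suboptimal linear quadratic regulator (LQR) and $\mathcal{H}_2$ problems, and parameterized all suboptimal gains. Their definition lets each system have its own Lyapunov function. The extension to noisy data came with a change of definition. The matrix S-lemma \cite{vWCM22,vW23}, Petersen's lemma \cite{BDT22} and the recent S-lemma for Frobenius norm bounds \cite{HCvW26} lead to necessary and sufficient linear matrix inequalities (LMIs) for control with a \emph{common} Lyapunov function. System-dependent Lyapunov functions are explicitly left for future work in \cite{vWCM22}.

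Under the original definition, one has to bound a cost over a set of real, time-invariant systems. Upper bounds are available from system level synthesis \cite{Dean20}. Sum-of-squares hierarchies \cite{SH06} are asymptotically exact for a given gain, but their size grows combinatorially with the order. Time invariance can also be exploited by multipliers that couple different time steps. These appear as lifted scalings in robust stability analysis \cite{HH11}, and in dual form as Gram matrix constraints in performance estimation \cite{BHG24}. Closest to our work is \cite{CBH26a}. There, the worst finite-horizon cost of given gains around a given plant is written as a rank-constrained semidefinite program, and dropping the rank constraint gives an upper bound. The program in \cite{CBH26b} is exact, but it optimizes over plants of all dimensions. We use multipliers of the same kind. We are not aware of an earlier proof that they are lossless around a given plant.

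Our contributions are as follows. Throughout, the weights are positive definite.
\begin{enumerate}
\item We give LMIs, indexed by a horizon $h$, that certify that a gain is suboptimal for all systems explaining noisy data. They are necessary and sufficient under an explicit signal-to-noise ratio (SNR) condition, which includes a Slater condition and a rank condition on the least squares estimate (Definition~\ref{d:snr}). The required $h$ is logarithmic in the inverse of the performance margin.
\item If the disturbance matrix is known, as in the LQR problem, then under the SNR condition informativity itself is equivalent to feasibility of LMIs (Theorem~\ref{t:K}). The condition does not depend on the initial state.
\item If the disturbance matrix is unknown, then under a $\gamma$-dependent version of the SNR condition we characterize \emph{all} $\mathcal{H}_2$ suboptimal gains (Theorem~\ref{t:U}). This is a noisy counterpart of the $\mathcal{H}_2$ theorem of \cite{vWM}.
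\item For exact data we strengthen the necessity statements of \cite{vWM}, without any SNR condition. Given two necessary rank conditions, the smallest tolerance that one gain can guarantee equals the supremum of the model-based optimal costs (Theorem~\ref{t:exact}).
\end{enumerate}

\emph{Outline:} \S\ref{s:pre} collects model-based facts and \S\ref{s:prob} formulates the problem. The multiplier test is developed in \S\ref{s:mult}, and applied in \S\ref{s:K} and \S\ref{s:U}. Examples and conclusions follow in \S\ref{s:ex} and \S\ref{s:con}.

\section{Suboptimal control problems}\label{s:pre}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $|x|_P^2=\tr(x^\top Px)$. The spectral norm is $\|\cdot\|$, the $\ell_2$ norm is $\|\cdot\|_2$, and $M^+$ is the pseudoinverse of $M$. A \emph{contraction} is a real matrix with $\|\Delta\|\le1$. Recall that $M_1M_1^\top\le M_2M_2^\top$ if and only if $M_1=M_2\Delta$ for a contraction $\Delta$. Stability means Schur stability.

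\subsection{The LQR and $\mathcal{H}_2$ costs}

Consider the system
\[
x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad z(t)=Cx(t)+Du(t),
\]
with $x\in\R^n$, $u\in\R^m$ and $w\in\R^d$. We assume that $[C\ D]$ is known and has full column rank. After a change of coordinates $(x,u)\mapsto(T_1x,T_2x+T_3u)$, which can be applied to data as well, we may take
\[
z=\xi:=\col(x,u).
\]
Put $\Theta=[A\ B]$ and $C_K=\col(I,K)$, so that $A+BK=\Theta C_K$. The cost of a stabilizing gain is
\[
J(K)=\sum_{t=0}^\infty|C_K(A+BK)^tE|^2,
\]
and $J(K)=\infty$ if $K$ is not stabilizing. This is the squared $\mathcal{H}_2$ norm, and for $E=x_0$ it is the LQR cost. The gain is \emph{suboptimal} if $J(K)<\gamma$. The optimal cost is $J^\star=\inf_KJ(K)$.

\subsection{Gains restricted to a subspace}

We call $\im C_K$ the \emph{graph} of $K$. Let $\cG\subseteq\R^{n+m}$ be a subspace that contains the graph of some gain, and let $J_\cG$ be the infimum of $J(K)$ over such gains. Minimizing subject to $\xi(t)\in\cG$ is an ordinary LQR problem with fewer inputs. Riccati theory \cite{LR95} therefore gives the following.

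\begin{prop}\label{p:ric}
Suppose that $\cG$ contains the graph of a stabilizing gain. There exist $P\ge I$ and a stabilizing $K$ with graph in $\cG$, both depending smoothly on $\Theta$, such that
\begin{equation}\label{e:bell}
|x|_P^2\le|\xi|^2+|\Theta\xi|_P^2\quad\text{for all }\xi=\col(x,u)\in\cG,
\end{equation}
with equality if and only if $u=Kx$. Moreover, $|x(0)|_P^2$ is the least cost of a trajectory with $\xi(t)\in\cG$ for all $t$, and $J_\cG=|E|_P^2$.
\end{prop}

A nonnegative quadratic form has zero gradient wherever it vanishes. Hence \eqref{e:bell} implies
\begin{equation}\label{e:orth}
\xi+\Theta^\top P\Theta\xi-\col(Px,0)\perp\cG\quad\text{for }\xi=C_Kx.
\end{equation}

\begin{lem}\label{l:pert}
Let $P$ and $K$ be as above, $\|P\|\le r$ and $\xi=C_Kx$.
\begin{enumerate}[label=(\alph*)]
\item If $|\delta|\le\eps|\xi|$ with $\eps\le1$, then $|\Theta\xi+\delta|_P^2-|x|_P^2\le-(1-3r\eps)|\xi|^2$.
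\item If $x(t+1)=\Theta\xi(t)+\delta(t)$ and $x(0)=0$, then $\|\xi\|_2\le2r\|\delta\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\Theta\xi|_P^2=|x|_P^2-|\xi|^2\le(r-1)|\xi|^2$. Thus
\[
|\Theta\xi+\delta|_P^2-|x|_P^2\le-|\xi|^2+2\sqrt{r(r-1)}\,|\xi||\delta|+r|\delta|^2,
\]
which gives (a). The right side is at most $-\frac12|\xi|^2+2r^2|\delta|^2$. Summing over time gives (b).
\end{proof}

The next lemma shows that, in the worst case, inputs outside $\cG$ are useless even when their effect is known. It is akin to the elimination lemma of \cite{Hel99}.

\begin{lem}\label{l:ext}
For fixed $E$ we have $J_\cG(\Theta)=\sup\{J^\star(\Theta'):\Theta'=\Theta\text{ on }\cG\}$.
\end{lem}

\begin{proof}
The inequality $\ge$ is clear. Suppose first that no stabilizing gain has its graph in $\cG$. Choose $K_1$ with graph in $\cG$, and let $\Pi$ project onto $\{u:\col(0,u)\in\cG\}$. Define $\Theta'\col(x,u)=\Theta\col(x,K_1x+\Pi(u-K_1x))$. Then $\Theta'=\Theta$ on $\cG$, and $\Theta'$ is not stabilizable. Both sides are thus infinite.

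Otherwise, take $P$ from Proposition~\ref{p:ric} and put $V=P^{1/2}$. By \eqref{e:bell} there is a contraction $[T_1\ T_2]$ with $Vx=T_1V\Theta\xi+T_2\xi$ on $\cG$. Given $\eta>0$, choose a contraction $[T_1'\ T_2']$ within distance $\eta$ of it, with $T_1'$ nonsingular. Define $\Theta'=\Theta$ on $\cG$, and define $\Theta'$ on $\cG^\perp$ by $T_1'V\Theta'\xi=Vx-T_2'\xi$. For all $\xi\in\R^{n+m}$ we then have
\[
|Vx-T_1'V\Theta'\xi-T_2'\xi|\le c\eta|\xi|,
\]
with $c$ independent of $\eta$. Hence $|x|_P^2\le|\Theta'\xi|_P^2+(1+2c\|V\|\eta)|\xi|^2$. Summing along any stable closed loop of $\Theta'$ gives $|E|_P^2\le(1+2c\|V\|\eta)J^\star(\Theta')$. Now let $\eta\to0$.
\end{proof}

\section{Problem formulation}\label{s:prob}

The columns of $X_-$, $U_-$ and $X_+$ are measured states, inputs and successor states, from one or several trajectories. We distinguish two settings.
\begin{itemize}
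\item[(K)] The matrix $E$ is known. The unknown is $\Upsilon=\Theta$, and $\Psi=\col(X_-,U_-)$. Disturbances during the experiment count as noise.
\item[(U)] The matrix $E$ is unknown, and disturbance samples $W_-$ are recorded. The unknown is $\Upsilon=[\Theta\ E]$, and $\Psi=\col(X_-,U_-,W_-)$.
\end{itemize}
Setting (K) covers the LQR problem of \cite{vWM} and the $\mathcal{H}_2$ problem of \cite{vWCM22}, where $E=I$. Setting (U) is that of the $\mathcal{H}_2$ problem of \cite{vWM}.

The noise obeys an energy bound with known $\Phi\ge0$. The true system thus belongs to
\[
\Sigma=\{\Upsilon:(X_+-\Upsilon\Psi)(X_+-\Upsilon\Psi)^\top\le\Phi\}.
\]
Exact data correspond to $\Phi=0$. The quadratic noise model of \cite{vWCM22} reduces to this form by shifting $X_+$ and multiplying the data from the right by a nonsingular matrix.

\begin{defn}
Let $\gamma>0$. The data are \emph{informative} if some gain $K$ is suboptimal for all systems in $\Sigma$.
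\end{defn}

This is the definition of \cite{vWM}. It does not ask for a common Lyapunov function.

\begin{prob}
Decide whether noisy data are informative, and describe the gains that are suboptimal for all systems in $\Sigma$.
\end{prob}

\subsection{The systems explaining the data}

Define
\[
\Upsilon_c=X_+\Psi^+,\quad S=\Phi-X_+(I-\Psi^+\Psi)X_+^\top,\quad L=S^{1/2},\quad\Lambda=((\Psi\Psi^\top)^+)^{1/2}.
\]
The inequality defining $\Sigma$ reads $(\Upsilon-\Upsilon_c)\Psi\Psi^\top(\Upsilon-\Upsilon_c)^\top\le S$. Hence $S\ge0$ and, as is well known \cite{vW23},
\begin{equation}\label{e:Sigma}
\Sigma=\{\Upsilon_\Delta+\Upsilon':\|\Delta\|\le1,\ \Upsilon'\Psi=0\},\qquad\Upsilon_\Delta:=\Upsilon_c+L\Delta\Lambda.
\end{equation}
We denote the blocks of $\Upsilon_\Delta$ by $\Theta_\Delta$ and $E_\Delta$, and those of $\Upsilon_c$ by $\Theta_c=[A_c\ B_c]$ and $E_c$. In setting (K), $E_\Delta=E_c=E$. Let $\cD=\im\col(X_-,U_-)$. The following lemma carries an observation of \cite{vWM} over to noisy data.

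\begin{lem}\label{l:struct}
If $K$ is suboptimal for all systems in $\Sigma$, then its graph lies in $\cD$. Equivalently, $K=U_-X_-^\dagger$ for a right inverse $X_-^\dagger$ of $X_-$. In setting (U) we also have
\begin{equation}\label{e:rank}
\rank\Psi=\dim\cD+d,\quad\text{that is,}\quad\im\Psi=\cD\times\R^d.
\end{equation}
Conversely, if these conditions hold, then the closed loop does not depend on $\Upsilon'$ in \eqref{e:Sigma}.
\end{lem}

\begin{proof}
Let $g=[g_\xi\ g_w]$ be a row vector with $g\Psi=0$, where $g_w$ is absent in setting (K). Then $\Upsilon_c+yg\in\Sigma$ for all $y\in\R^n$. The term $yg$ changes the trace of $A+BK$ by $g_\xi C_Ky$, so stability forces $g_\xi C_K=0$. In setting (U) the cost is at least $|E_c+yg_w|^2$, which forces $g_w=0$. Hence $\im\Psi$ contains $\im C_K$ in setting (K), and $\im C_K\times\R^d$ in setting (U). This gives all claims.
\end{proof}

From now on we assume \eqref{e:rank} in setting (U). A subspace $\cG\subseteq\cD$ is \emph{admissible} if it contains the graph of a gain that stabilizes $\Theta_c$. By Lemma~\ref{l:struct}, the data can only be informative if $\cD$ is admissible. We will take $\cG=\cD$ for design, and $\cG=\im C_K$ to test a given gain.

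For admissible $\cG$, let $P_\Delta$ and $K_\Delta$ be given by Proposition~\ref{p:ric} for $\Theta_\Delta$, whenever it applies. For $\Delta=0$ we write $P_c$ and $K_c$. Put
\[
f(\Delta)=J_\cG(\Upsilon_\Delta).
\]
For $\cG=\cD$, Lemma~\ref{l:ext} and \eqref{e:Sigma} give, at any noise level,
\begin{equation}\label{e:sup}
\gamma^\star:=\sup_{\Upsilon\in\Sigma}J^\star(\Upsilon)=\sup_{\|\Delta\|\le1}f(\Delta).
\end{equation}

\subsection{The signal-to-noise ratio}

Let $\underline l\le\bar l$ be the extreme singular values of $L$, and $\underline\psi\le\bar\psi$ the extreme nonzero singular values of $\Psi$. Define
\[
\eps=\bar l/\underline\psi,\qquad\kappa=(\bar l/\underline l)(\bar\psi/\underline\psi),\qquad\rho=\|P_c\|,\qquad\bar\rho=1.2\rho.
\]
Thus $1/\eps$ is a signal-to-noise ratio, and $\|\Upsilon_\Delta-\Upsilon_c\|\le\eps$ for all contractions $\Delta$.

We need one more constant. In setting (K), let $\cG_0=\cG\cap(\{0\}\times\R^m)$, and let $\cG_1$ be its orthogonal complement in $\cG$. Let $a$ be the smallest singular value of $\Theta_c$ on $\cG_1$, and $b$ the norm of $\Theta_c$ on $\cG_0$. In setting (U), let $\sigma_E=\lambda_{\min}(E_cE_c^\top)^{1/2}$. Put
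\[
\nu=1+b+\frac{1+b^2}{a}\quad\text{in (K)},\qquad\nu=\frac{1+\|E_c\|^2}{\sigma_E}\quad\text{in (U)}.
\]

\begin{defn}\label{d:snr}
An admissible subspace $\cG$ satisfies the \emph{SNR condition} if $S>0$, if $a>0$ in setting (K) or $\sigma_E>0$ in setting (U), and if
\begin{equation}\label{e:snr}
20\,\kappa\,\nu\,\rho^2\,\eps\le1.
\end{equation}
\end{defn}

Here $S>0$ is the Slater condition of \cite{vWCM22}. For $\cG=\R^{n+m}$ we have $a=\sigma_{\min}(A_c)$ and $b=\|B_c\|$. For $\cG=\im C_K$ we have $b=0$, and $a>0$ means that $A_c+B_cK$ is nonsingular. All constants can be computed from the data, and $\kappa,\nu,\rho\ge1$.

\begin{lem}\label{l:unif}
Let $\cG$ be admissible and $\rho\eps\le1/20$. For every contraction $\Delta$, the matrices $P_\Delta$ and $K_\Delta$ exist, $\|P_\Delta\|\le\bar\rho$, and $K_\Delta$ stabilizes $\Theta_c$. Moreover, $f$ is smooth near every contraction $\Delta_*$, and its gradient at $\Delta_*$ equals that of $\Delta\mapsto J(K_{\Delta_*},\Upsilon_\Delta)$.
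\end{lem}

\begin{proof}
By Lemma~\ref{l:pert}(a), $K_c$ stabilizes $\Theta_\Delta$, and $P_\Delta\le P_c/(1-3\rho\eps)\le1.2P_c$. The same lemma, applied to $P_\Delta$, shows that $K_\Delta$ stabilizes $\Theta_c$. Smoothness follows from Proposition~\ref{p:ric}. Finally, $J(K_{\Delta_*},\Upsilon_\Delta)-f(\Delta)$ is nonnegative near $\Delta_*$ and vanishes at $\Delta_*$.
\end{proof}

A contraction $\Delta_*$ is \emph{stationary} if $\langle\nabla f(\Delta_*),\Delta-\Delta_*\rangle\le0$ for all contractions $\Delta$. Under the assumptions of Lemma~\ref{l:unif}, $f$ has a maximizer over the contractions, and every maximizer is stationary.

\section{A lossless multiplier test}\label{s:mult}

Both settings lead to an auxiliary system
\begin{equation}\label{e:aux}
\begin{bmatrix}x(t+1)\\z(t)\end{bmatrix}=Fx(t)+Gp(t)+F_vv(t),\qquad q(t)=Hx(t)+H_vv(t).
\end{equation}
All signals are matrices with $k$ columns, and $x(0)$ is given. The loop is closed by $p=\Delta q$, where $\Delta$ is a constant contraction, and the cost is $\sum_t|z(t)|^2$. The columns of the feedforward signal $v$ range over a given subspace.

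Fix a horizon $h\ge0$. Put $\bp=[p(0)\ \cdots\ p(h-1)]$, and define $\bq$ and $\bz$ likewise. Then
\[
\col(\operatorname{vec}x(h),\operatorname{vec}\bz,\operatorname{vec}\bq)=y_0(v)+\mathcal T\operatorname{vec}\bp,
\]
where $y_0$ is affine in $v(0),\dots,v(h-1)$ and $\mathcal T$ is a constant matrix. The \emph{test of horizon $h$} consists of the LMIs
\begin{gather}
\diag(Y,I,\sigma I)-\begin{bmatrix}F&G\\H&0\end{bmatrix}\diag(Y,\sigma I)\begin{bmatrix}F&G\\H&0\end{bmatrix}^\top>0,\label{e:tail}\\
\begin{bmatrix}\gamma&y_0(v)^\top\\y_0(v)&\diag(I_k\otimes Y,I,N\otimes I)-\mathcal T(N\otimes I)\mathcal T^\top\end{bmatrix}>0.\label{e:head}
\end{gather}
The variables are $Y>0$, $\sigma>0$, an $hk\times hk$ matrix $N>0$, and $v(0),\dots,v(h-1)$. The orders of the LMIs grow linearly with $h$. Inverting the multiplier to make feedforward design convex is a standard device, see \cite{KS09}.

Put $P=Y^{-1}$, $\tau=1/\sigma$ and $M=N^{-1}$. By Schur complements, \eqref{e:tail} says that, for $v=0$,
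\begin{equation}\label{e:tail2}
|x(t+1)|_P^2+|z(t)|^2+\tau|q(t)|^2<|x(t)|_P^2+\tau|p(t)|^2
\end{equation}
whenever $(x(t),p(t))\ne0$. Similarly, \eqref{e:head} says that the quadratic function
\[
\varphi(\bp)=|x(h)|_P^2+|\bz|^2+\tr(\bq M\bq^\top)-\tr(\bp M\bp^\top)
\]
is strictly concave and has a maximum below $\gamma$.

\begin{lem}\label{l:suff}
Suppose that the test is feasible, and set $v(t)=0$ for $t\ge h$. Then, for every contraction $\Delta$, the loop is stable and its cost is below $\gamma$.
\end{lem}

\begin{proof}
Since $|p(t)|\le|q(t)|$, inequality \eqref{e:tail2} gives stability and $\sum_{t\ge h}|z(t)|^2\le|x(h)|_P^2$. Since $\Delta$ is constant, $\bp=\Delta\bq$, and so $\bp^\top\bp\le\bq^\top\bq$. Hence $|\bz|^2+|x(h)|_P^2\le\varphi(\bp)<\gamma$.
\end{proof}

We turn to the converse. Fix a contraction $\Delta_*$ and an exponentially decaying solution $(x_*,z_*,q_*,p_*,v_*)$ of \eqref{e:aux} with $p_*=\Delta_*q_*$. Let $\pi$ be an exponentially decaying solution of the adjoint equation
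\begin{equation}\label{e:costate}
\pi(t)=(F+G\Delta_*H)^\top\col(\pi(t+1),z_*(t)).
\end{equation}
Define
\[
\lambda(t)=G^\top\col(\pi(t+1),z_*(t)),\quad Z=\sum_{t\ge0}q_*(t)q_*(t)^\top,\quad\Omega=\sum_{t\ge0}\lambda(t)q_*(t)^\top.
\]
For any solution $(\tilde x,\tilde z,\tilde q,\tilde p)$ of \eqref{e:aux} with $v=0$ and $\tilde x(0)=0$, telescoping \eqref{e:costate} gives
\begin{equation}\label{e:adj}
\sum_{t<h}\langle z_*(t),\tilde z(t)\rangle=-\langle\pi(h),\tilde x(h)\rangle+\sum_{t<h}\langle\lambda(t),\tilde p(t)-\Delta_*\tilde q(t)\rangle.
\end{equation}
Linearizing $p=\Delta q$ in a direction $\tilde\Delta$ gives $\tilde p-\Delta_*\tilde q=\tilde\Delta q_*$. So if the loop is stable, $2\Omega$ is the gradient of the cost with respect to $\Delta$, for fixed $v_*$.

\begin{lem}\label{l:loss}
Suppose that the following hold for some $0<\alpha\le\beta$.
\begin{enumerate}[label=(\alph*)]
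\item $\Delta_*$ maximizes $\langle\Omega,\Delta\rangle$ over all contractions.
\item $\lambda(t)=\Gamma q_*(t)$ for all $t$, where $\alpha|y|\le|\Gamma y|\le\beta|y|$ for all $y\in\im Z$.
\item For $v=0$, system \eqref{e:aux} is stable, and its $\mathcal H_\infty$ norm from $p$ to $\col(z,\sqrt\beta q)$ is less than $\sqrt\alpha$.
\end{enumerate}
Then there exist $c>0$ and $\theta\in(0,1)$ such that the test of horizon $h\ge1$ is feasible with $v=v_*$ whenever $\gamma>\sum_t|z_*(t)|^2+c\theta^h$.
\end{lem}

\begin{proof}
We first construct $P$ and $\tau$. By (c) and the strict bounded real lemma, there exist $P>0$ and $c_1>0$ such that, for $v=0$,
\begin{equation}\label{e:brl}
|x(t+1)|_P^2-|x(t)|_P^2+|z(t)|^2+\beta|q(t)|^2-\alpha|p(t)|^2\le-c_1(|x(t)|^2+|p(t)|^2).
\end{equation}
Thus \eqref{e:tail2} holds with $\tau=\alpha$.

Next we construct $M$. By (b), $\Omega=\Gamma Z$ and $\alpha^2Z^2\le\Omega^\top\Omega\le\beta^2Z^2$. Put $\Omega_+=(\Omega^\top\Omega)^{1/2}$. The square root is operator monotone \cite[Ch.~V]{Bh97}, so
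\begin{equation}\label{e:LH}
\alpha Z\le\Omega_+\le\beta Z.
\end{equation}
In particular, $\im\Omega_+=\im Z$. Write $\Omega=\sum_is_i\omega_i'\omega_i^\top$ for a singular value decomposition with $s_i>0$. Condition (a) says that $\Delta_*\omega_i=\omega_i'$ for all $i$. Since $\Delta_*$ is a contraction, also $\Delta_*^\top\omega_i'=\omega_i$. Therefore
\begin{equation}\label{e:polar}
\Delta_*\Omega_+=\Omega,\qquad\Delta_*^\top\Delta_*y=y\quad\text{for }y\in\im Z.
\end{equation}
Let $Z'=(Z^+)^{1/2}$ and
\[
O=Z'(\Omega_+-\alpha Z)Z',\qquad U=Z'\bq_*,\qquad M=\alpha I+U^\top OU.
\]
Then $\|U\|\le1$, and $0\le O\le(\beta-\alpha)I$ by \eqref{e:LH}. Hence $\alpha I\le M\le\beta I$.

Let $Z_h=\sum_{t\ge h}q_*(t)q_*(t)^\top$, so that $\bq_*\bq_*^\top=Z-Z_h$. Multiplying out gives
\[
\bq_*M=\mu-\br,\qquad\mu:=\Omega_+Z^+\bq_*,\qquad\br:=Z_hZ'OU.
\]
As $Z_h\le Z$, we have $|\br|^2\le(\beta-\alpha)^2\tr Z_h$. Put $\boldsymbol\lambda=[\lambda(0)\ \cdots\ \lambda(h-1)]$. By \eqref{e:polar},
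\[
\Delta_*\mu=\Gamma\bq_*=\boldsymbol\lambda,\qquad\Delta_*^\top\boldsymbol\lambda=\mu,\qquad\bp_*M=\boldsymbol\lambda-\Delta_*\br.
\]

It remains to bound $\varphi$. Expand $\varphi(\bp_*+\tilde\bp)=\varphi(\bp_*)+2\varphi_1+\varphi_2$, where $\varphi_1$ is linear and $\varphi_2$ is quadratic in $\tilde\bp$. By \eqref{e:polar}, $\bp_*^\top\bp_*=\bq_*^\top\bq_*$, so
\[
\varphi(\bp_*)=|\bz_*|^2+|x_*(h)|_P^2.
\]
Let $s^2=\sum_{t<h}(|\tilde x(t)|^2+|\tilde p(t)|^2)$. Summing \eqref{e:brl} and using $\alpha I\le M\le\beta I$ gives $\varphi_2\le-c_1s^2$. So $\varphi$ is strictly concave. By \eqref{e:adj},
\begin{align*}
\varphi_1&=\langle Px_*(h),\tilde x(h)\rangle+\langle\bz_*,\tilde\bz\rangle+\langle\bq_*M,\tilde\bq\rangle-\langle\bp_*M,\tilde\bp\rangle\\
&=\langle Px_*(h)-\pi(h),\tilde x(h)\rangle-\langle\br,\tilde\bq\rangle+\langle\Delta_*\br,\tilde\bp\rangle.
\end{align*}
Each of $|\tilde x(h)|$, $|\tilde\bq|$ and $|\tilde\bp|$ is at most $s$ times a constant independent of $h$. Maximizing over $s$ yields
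\[
\max\varphi\le|\bz_*|^2+c_2\big(|x_*(h)|^2+|\pi(h)|^2+\tr Z_h\big),
\]
with $c_2$ independent of $h$. The term in parentheses decays exponentially in $h$.
\end{proof}

\begin{rem}
It is a familiar principle that convex relaxations become exact near a nondegenerate instance \cite{Pol01,CAPT22}. Here the gradient $2\Omega$ can be singular or arbitrarily ill-conditioned, for instance when $k=1$. The role of \eqref{e:LH} is to make the conditioning of $M$ independent of that of $\Omega$.
\end{rem}

\section{Data-driven suboptimal LQR}\label{s:K}

In this section we treat setting (K). For a gain $K=U_-X_-^\dagger$, consider the instance of \eqref{e:aux} given by
\begin{equation}\label{e:auxK}
\xi=C_Kx+\col(0,v),\quad x(t+1)=\Theta_c\xi+Lp,\quad z=\xi,\quad q=\Lambda\xi,\quad x(0)=E.
\end{equation}
The columns of $v$ range over $U_-\ker X_-$, so that those of $\xi$ lie in $\cD$. We denote the resulting LMIs \eqref{e:tail}, \eqref{e:head} by $\cL_h(K)$.

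\begin{thm}\label{t:K}
Consider setting (K) and let $\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $K=U_-X_-^\dagger$ and $\cL_h(K)$ is feasible with $v=0$ for some $h$, then $K$ is suboptimal for all systems in $\Sigma$.
\item Conversely, let $K$ be suboptimal for all systems in $\Sigma$. Then $K=U_-X_-^\dagger$. If the graph of $K$ satisfies the SNR condition, then $\cL_h(K)$ is feasible with $v=0$ for all large $h$.
\item Suppose that $\cG=\cD$ is admissible and satisfies the SNR condition. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the data are informative;
\item the LMIs $\cL_h(K_c)$ are feasible for some $h$;
\item $\gamma^\star<\gamma$.
\end{enumerate}
In that case, a horizon $h=O(\log\frac1{\gamma-\gamma^\star})$ suffices in (b) as $\gamma\downarrow\gamma^\star$. Moreover, for every stationary $\Delta_*$ we have $f(\Delta_*)=\gamma^\star$, and $K_{\Delta_*}$ is suboptimal for all systems in $\Sigma$.
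\end{enumerate}
\end{thm}

\begin{proof}
Statement (i) follows from Lemmas~\ref{l:struct} and~\ref{l:suff}. For the rest we prove the following claim.

\emph{Claim.} Let $\cG$ satisfy the SNR condition, let $\Delta_*$ be stationary, and put $K_*=K_{\Delta_*}$. There exist $c>0$ and $\theta\in(0,1)$ such that, for $h\ge1$ and $\gamma>f(\Delta_*)+c\theta^h$, the LMIs $\cL_h(K_c)$ are feasible and $\cL_h(K_*)$ is feasible with $v=0$.

Write $\Theta=\Theta_{\Delta_*}$ and $P=P_{\Delta_*}$, and let $K\in\{K_c,K_*\}$. Put $x_*(t)=(\Theta C_{K_*})^tE$ and $\xi_*=C_{K_*}x_*$. This is a solution of \eqref{e:auxK} with $p_*=\Delta_*q_*$ and $v_*=(K_*-K)x_*$, and its cost is $f(\Delta_*)$. We verify the hypotheses of Lemma~\ref{l:loss}.

Since $\im C_K\subseteq\cG$, relation \eqref{e:orth} shows that $\pi=Px_*$ solves \eqref{e:costate}. Hence
\[
\lambda(t)=LP\Theta\xi_*(t),\qquad q_*(t)=\Lambda\xi_*(t),
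\]
for either choice of $K$. Taking $K=K_*$ and using Lemma~\ref{l:unif}, we see that $2\Omega=\nabla f(\Delta_*)$. So (a) holds by stationarity.

For (b), let $\xi=C_{K_*}x$ with $x\in\R^n$, and put $y=P\Theta\xi$. Then
\[
|y|^2\le\bar\rho|\Theta\xi|_P^2\le\bar\rho|x|_P^2\le\bar\rho^2|\xi|^2.
\]
For a lower bound, split $\xi=\xi_0+\xi_1$ with $\xi_i\in\cG_i$. By \eqref{e:orth}, $|\xi_0|^2=-\langle y,\Theta\xi_0\rangle$, so $|\xi_0|\le(b+\eps)|y|$. As $P\ge I$, we have $|\Theta\xi|\le|y|$. Therefore
\[
(a-\eps)|\xi_1|\le|\Theta\xi_1|\le|\Theta\xi|+|\Theta\xi_0|\le(1+(b+\eps)^2)|y|.
\]
By \eqref{e:snr}, $\eps\le\min\{1,a\}/20$. Also, $1+(b+\eps)^2\le(1+\eps+\eps^2)(1+b^2)$. Together these give $|\xi|\le1.2\nu|y|$. Since $|\xi|/\bar\psi\le|\Lambda\xi|\le|\xi|/\underline\psi$ on $\cD$, the map $\Gamma:\Lambda\xi\mapsto Ly$ is well defined. It satisfies (b) with
\[
\alpha=\underline l\,\underline\psi/(1.2\nu),\qquad\beta=\bar l\,\bar\psi\,\bar\rho.
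\]

For (c), note that $K=K_\Delta$ with $\Delta\in\{0,\Delta_*\}$. This gain stabilizes $\Theta_c$ by Lemma~\ref{l:unif}. For $v=0$ and $x(0)=0$, write \eqref{e:auxK} as $x(t+1)=\Theta_\Delta\xi+Lp-L\Delta\Lambda\xi$. Lemma~\ref{l:pert}(b) gives
\[
\|\xi\|_2^2\le8\bar\rho^2\big(\bar l^2\|p\|_2^2+\eps^2\|\xi\|_2^2\big).
\]
By \eqref{e:snr}, $8\bar\rho^2\eps^2\le0.03$ and $\beta|q|^2\le\bar\rho\kappa\eps|\xi|^2\le0.06|\xi|^2$. Hence
\[
\|z\|_2^2+\beta\|q\|_2^2\le9\bar\rho^2\bar l^2\|p\|_2^2.
\]
Finally, $9\bar\rho^2\bar l^2/\alpha\le15.6\,\kappa\nu\rho^2\eps<1$. So (c) holds, and Lemma~\ref{l:loss} proves the claim.

To prove (ii), use Lemma~\ref{l:struct} and take $\cG=\im C_K$. Then $K_\Delta=K$ and $f(\Delta)=J(K,\Upsilon_\Delta)<\gamma$ for all contractions $\Delta$. Apply the claim to a maximizer of $f$.

To prove (iii), recall that $\gamma^\star=\max f$ by \eqref{e:sup}. If (a) holds, then $f(\Delta)<\gamma$ for all contractions by Lemma~\ref{l:struct}. If (b) holds, the same follows from Lemma~\ref{l:suff} and Proposition~\ref{p:ric}. So (a) and (b) each imply (c). Now let $\Delta_*$ be stationary. By the claim and (i), $J(K_*,\Upsilon)\le f(\Delta_*)$ for all $\Upsilon\in\Sigma$. In particular $\gamma^\star\le f(\Delta_*)$, so equality holds. Thus (c) implies (a) with the gain $K_*$. By the claim, it also implies (b) with the stated horizon.
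\end{proof}

\begin{rem}
For $h=0$, the S-lemma shows that $\cL_0(K)$ is feasible if and only if $K$ achieves the tolerance $\gamma$ with a common Lyapunov function. This is the notion of \cite{vWCM22}, and for $S=0$ it is the LQR condition of \cite{vWM}. Feasibility is preserved when $h$ is increased, as one sees by extending $M$ with a block $\tau I$ and $v$ with zero. So at any noise level our test accepts every gain that these earlier tests accept.
\end{rem}

\begin{rem}\label{r:design}
For the LQR problem, a solution of $\cL_h(K_c)$ directly provides the certified control law $u(t)=K_cx(t)+v(t)$. To obtain a static gain one needs a stationary point of $f$. The theorem shows that every such point is a global maximizer. It can therefore be approached by a local method, such as projected gradient ascent.
\end{rem}

\section{Data-driven $\mathcal{H}_2$ suboptimal control}\label{s:U}

We now treat setting (U). Here the uncertainty acts on the $n+d$ directions of $(x,w)$ but has rank at most $n$, which obstructs hypothesis (b) of Lemma~\ref{l:loss}. We therefore transpose the closed loop. For $K=U_-X_-^\dagger$, put $\mathcal J=\diag(C_K,I_d)$ and consider
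\begin{equation}\label{e:auxU}
\begin{bmatrix}x(t+1)\\z(t)\end{bmatrix}=\mathcal J^\top\big(\Upsilon_c^\top x(t)+\Lambda p(t)\big),\qquad q(t)=Lx(t),\qquad x(0)=C_K^\top.
\end{equation}
There is no feedforward signal. With $p=\Delta^\top q$, the cost of this loop is $J(K,\Upsilon_\Delta)$ whenever it is stable. We denote the resulting LMIs \eqref{e:tail}, \eqref{e:head} by $\cL_h'(K)$.

\begin{thm}\label{t:U}
Consider setting (U), let $\gamma>0$, and assume the necessary condition \eqref{e:rank}.
\begin{enumerate}[label=(\roman*)]
\item If $K=U_-X_-^\dagger$ and $\cL_h'(K)$ is feasible for some $h$, then $K$ is suboptimal for all systems in $\Sigma$.
\item Conversely, let $K$ be suboptimal for all systems in $\Sigma$. Then $K=U_-X_-^\dagger$. If the graph of $K$ satisfies the SNR condition, then $\cL_h'(K)$ is feasible for all large $h$.
\item Suppose that $\cG=\cD$ is admissible and satisfies the SNR condition, and let $\Delta_*$ be stationary. Then $f(\Delta_*)=\gamma^\star$, and the data are informative if and only if $\gamma^\star<\gamma$. In that case $\cL_h'(K_{\Delta_*})$ is feasible, with $h=O(\log\frac1{\gamma-\gamma^\star})$ as $\gamma\downarrow\gamma^\star$.
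\end{enumerate}
Moreover, suppose that $S>0$, $\sigma_E>0$ and $20\kappa\nu\gamma^2\eps\le\sigma_E^4$. Then $K$ is suboptimal for all systems in $\Sigma$ if and only if $K=U_-X_-^\dagger$ for a right inverse $X_-^\dagger$ such that $\cL_h'(K)$ is feasible for some $h$.
\end{thm}

\begin{rem}
For $S=0$ and $h=0$, the test together with \eqref{e:rank} is equivalent to condition (ii) in the $\mathcal H_2$ theorem of \cite{vWM}. Their condition (i) cannot occur for positive definite weights. In contrast to Theorem~\ref{t:K}, the LMIs here only test a given gain. The gain itself is found as in Remark~\ref{r:design}.
\end{rem}

\begin{proof}
Statement (i) follows from Lemmas~\ref{l:struct} and~\ref{l:suff}. Let $\cG$ satisfy the SNR condition, let $\Delta_*$ be stationary, and put $K=K_{\Delta_*}$. We show that Lemma~\ref{l:loss} applies to \eqref{e:auxU}, with the contraction $\Delta_*^\top$. Statements (ii) and (iii) then follow as in the proof of Theorem~\ref{t:K}.

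Write $A_K=\Theta_{\Delta_*}C_K$, $E=E_{\Delta_*}$ and $\omega=1+\|E\|^2$. We have $\nu\ge2$ and $\nu\ge1/\sigma_E$. So \eqref{e:snr} gives
\[
\kappa\rho^2\eps\le\tfrac1{40},\qquad EE^\top\ge(0.95\sigma_E)^2I,\qquad\omega\le1.03(1+\|E_c\|^2).
\]
Let $W$ solve $W=A_KWA_K^\top+EE^\top$. The reference solution is $x_*(t)=(A_K^\top)^tC_K^\top$, and $\pi=Wx_*$ solves \eqref{e:costate}. Thus $\lambda(t)=\Lambda\,y(x_*(t))$, where
\[
y(x):=\col(C_KWA_K^\top x,\ E^\top x)\in\cD\times\R^d=\im\Psi.
\]
Hypothesis (a) holds by stationarity and Lemma~\ref{l:unif}.

For (b), we have $|y(x)|\ge0.95\sigma_E|x|$. Put $g=4\bar\rho^2\omega\ge1$. By Lemma~\ref{l:pert}(b), the $\mathcal H_\infty$ norm of $C_K(sI-A_K)^{-1}E$ is at most $2\bar\rho\|E\|$. Parseval's identity then gives $C_KWC_K^\top\le gI$, and in particular $W\le gI$. Hence
\[
|y(x)|^2\le g\,x^\top(A_KWA_K^\top+EE^\top)x=g\,x^\top Wx\le g^2|x|^2.
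\]
So $\Gamma:Lx\mapsto\Lambda y(x)$ satisfies (b) with
\[
\alpha=0.95\sigma_E/(\bar l\,\bar\psi),\qquad\beta=g/(\underline l\,\underline\psi).
\]

For (c), stability follows from Lemma~\ref{l:unif}. The transfer matrix from $p$ to $\col(z,\sqrt\beta q)$ is the transpose of that from $(w,w')$ to $\Lambda\zeta$ in the system
\[
x(t+1)=\Upsilon_c\zeta+\sqrt\beta Lw',\qquad\zeta=\col(C_Kx,w).
\]
The right side of the state equation equals $A_Kx+Ew+\sqrt\beta Lw'-L\Delta_*\Lambda\zeta$. By Lemma~\ref{l:pert}(b),
\[
\|\zeta\|_2^2\le8\bar\rho^2\eps^2\|\zeta\|_2^2+8\bar\rho^2(\omega+\beta\bar l^2)(\|w\|_2^2+\|w'\|_2^2).
\]
Here $8\bar\rho^2\eps^2\le0.03$ and $\beta\bar l^2\le g\kappa\eps\le0.15\,\omega$. The squared $\mathcal H_\infty$ norm is therefore at most $10\bar\rho^2\omega/\underline\psi^2$. This is less than $\alpha$, because
\[
10\bar\rho^2\omega\,\kappa\eps\le15\,\sigma_E\,\kappa\nu\rho^2\eps\le0.75\,\sigma_E.
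\]
So (c) holds.

For the last statement, let $K$ be suboptimal for all systems in $\Sigma$ and take $\cG=\im C_K$. Then $\sigma_E^2\|P_c\|\le J(K,\Upsilon_c)<\gamma$. So the graph of $K$ satisfies the SNR condition, and (i) and (ii) give the result.
\end{proof}

\begin{rem}
The assumption $\sigma_E>0$ requires $d\ge n$. For $d<n$ we have a version without an explicit constant. Suppose that $S>0$ and that $(\Theta_cC_{K_c},E_c)$ is controllable. If $y(x)=0$ then $Wx=0$, so $y$ is injective for $\Delta_*=0$. By continuity, $|y(x)|\ge s|x|$ for some $s>0$, all $\Delta_*$ and all small $\eps$. The proof goes through with $s$ in place of $0.95\sigma_E$. Hence the conclusions of (ii) and (iii) hold for all $\eps$ below a positive threshold that depends on $\Upsilon_c$, $\cG$ and $\kappa$.
\end{rem}

We close this section with exact data, for which no SNR condition is needed.

\begin{thm}\label{t:exact}
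Let $\Phi=0$ and $\gamma>0$. The data are informative if and only if $X_-$ has full row rank, \eqref{e:rank} holds in setting (U), and $\sup_{\Upsilon\in\Sigma}J^\star(\Upsilon)<\gamma$.
\end{thm}

\begin{proof}
The rank conditions are necessary by Lemma~\ref{l:struct}. Assume that they hold. Since $L=0$, the same lemma shows that the data are informative if and only if $J_\cD(\Upsilon_c)<\gamma$. By Lemma~\ref{l:ext}, $J_\cD(\Upsilon_c)=\sup_\Sigma J^\star$.
\end{proof}

Thus, under the rank conditions, the least tolerance in the LMIs of \cite{vWM} cannot be lowered even if the gain may depend on the unknown system. The assumption on the weights matters here. If the data leave only $\vartheta$ undetermined in $x(t+1)=u_1+\vartheta u_2$, and $z=x+u_2$, then every system has optimal cost zero. A common gain must have $u_2=0$, and costs at least $x_0^2$.

\section{Illustrative examples}\label{s:ex}

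Both examples use setting (K) with $E=I$ and one-step experiments.

\subsection{The price of a common Lyapunov function}

Let $n\ge4$ and $m=1$. Take $X_-=I$, $U_-=0$, $\Phi=\eps^2I$ and
\[
X_+=A_c=\diag(a_1,\dots,a_n),\qquad a_1=\tfrac12,\quad a_2=\dots=a_n=\tfrac1n.
\]
The only candidate gain is $K=0$. We have $\kappa=1$, $\rho=4/3$ and $\nu=n+1$. So the SNR condition holds for $0<\eps\le1/(36(n+1))$. At $\Delta=[I\ 0]$ the gradient of $f$ is $[D'\ 0]$ with $D'$ positive diagonal, so this point is stationary. Put $J_0=\sum_i(1-a_i^2)^{-1}$. By Theorem~\ref{t:K} and the mean value theorem,
\[
\gamma^\star=\sum_{i=1}^n\frac1{1-(a_i+\eps)^2}\le J_0+5\eps.
\]

Now let $P$ be a common Lyapunov matrix, so that $P-A^\top PA\ge I$ whenever $\|A-A_c\|\le\eps$. Put $W=(I-A_c^2)^{-1}$ and $x=W^{1/2}s$, with $s$ uniform on $\{\pm1\}^n$. Then $|x|^2=J_0\ge n$. So some consistent $A$ satisfies $Ax=A_cx+\eps\sqrt n\,s_1e_1$, where $e_1$ is the first unit vector. Averaging the inequality $|x|_P^2\ge|x|^2+|Ax|_P^2$ over $s$ gives
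\[
\tr P=\tr\big(P(W-A_cWA_c)\big)\ge J_0+\eps\sqrt n\,P_{11}\sqrt{W_{11}}\ge J_0+\eps\sqrt n.
\]
For $n>25$ and $J_0+5\eps<\gamma\le J_0+\eps\sqrt n$, the data are thus informative and our LMIs certify this, while no common Lyapunov function does. The latter overestimates the cost of the noise by a factor of at least $\sqrt n/5$.

\subsection{A design beyond the explicit bound}

Let $n=m=2$, $\Psi=I_4$, $\Phi=0.05^2I$ and
\[
X_+=[\,\diag(1,1.56)\ \ \diag(0.75,1.83)\,].
\]
The bound \eqref{e:snr} fails, but Lemma~\ref{l:loss} can be checked directly. Take $\Delta_*=[0.8I\ \ {-0.6I}]$. The corresponding system has $A=\diag(1.04,1.6)$ and $B=\diag(0.72,1.8)$. Its Riccati solution is $P=\diag(25/12,5/3)$, and its optimal gain is $K=-0.75I$.

The matrix $\Omega$ is a positive diagonal matrix times $\Delta_*$, so (a) holds. Hypothesis (b) holds with $\alpha=1/60$ and $\beta=1/24$. The squared norm in (c) is
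\[
(1+\beta)\Big(\frac{1.25\cdot0.05}{1-0.4375}\Big)^2<0.013<\alpha.
\]
So for every $\gamma>\tr P=15/4$, the LMIs $\cL_h(K)$ are feasible with $v=0$ for large $h$. Since $15/4$ is the optimal cost of a consistent system, the data are informative exactly for these values of $\gamma$.

\section{Conclusions}\label{s:con}

We have studied informativity of noisy data for suboptimal LQR and $\mathcal H_2$ control, with positive definite weights and without a common Lyapunov function. Our LMIs are sufficient at every noise level, and necessary under the SNR condition. For exact data satisfying the necessary rank conditions, we have shown that one gain attains the supremum of the model-based optimal costs. We have not characterized informativity at low signal-to-noise ratios, for singular nonzero $S$, or for semidefinite weights. A jointly convex design for an unknown disturbance matrix also remains open.

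\end{document}
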